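# Sobolev Kernels and General Measures: A Local Recursion for Power Spaces, Traces, and Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a reproducing kernel Hilbert space $H$ and a measure $\nu$, Steinwart and Scovel identified the ranges of the fractional powers of the integral operator $T_k$ with interpolation spaces between $L_2(\nu)$ and $H$. For the basic example $H=H^s(\mathbb R^d)$ with $d\ge2$, however, concrete descriptions of these spaces require regularity of $\nu$. The general case contains Whitney's trace problem for $H^s$, which lies outside the range $p>d$ of the known solutions, and the problem of preconditioning Matérn Gram matrices at arbitrary points. In this work, we solve these problems for all $d$ and all real $s>d/2$. We show that the $K$-functional of the pair $(L_2(\nu),H^s)$ is equivalent to the result of an explicit recursion of local polynomial fits, with constants that do not depend on $\nu$. This yields sum-of-squares formulas for all power spaces and for the trace of $H^s$ on an arbitrary closed set, a substitute for the Mercer representation that consists of compactly supported functions, and a criterion for the embedding of power spaces into $L_\infty(\nu)$. For $n$ arbitrary points, we construct in $O(n\log n)$ operations a matrix that is spectrally equivalent to the inverse Gram matrix and can be applied in $O(n)$ operations. The equivalence constants are independent of the points, their number, and the regularization. Consequently, least squares support vector machines with Matérn kernels can be trained in nearly linear time on every data set of fixed dimension.

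**Keywords** Reproducing kernel Hilbert spaces · Interpolation spaces · Whitney extension problem · Preconditioning · Statistical learning theory

**Mathematics Subject Classification** 46E22 · 46E35 · 46B70 · 65D12 · 65F08 · 68T05

## 1 Introduction

The theory of kernel methods is largely a theory of pairs consisting of a reproducing kernel Hilbert space (RKHS) and a measure. The space is chosen by the user and is usually well understood. The measure is dictated by the data, and it may be concentrated near curves, on fractals, or on finitely many points that cluster at many different scales. The goal of this work is to make the interaction between the two explicit when the space is a Sobolev space and the measure is arbitrary.

To describe the problem, let $s>d/2$, and let $k$ be a kernel on $\mathbb R^d$ whose RKHS $H$ equals $H^s(\mathbb R^d)$ with an equivalent norm. We call such a $k$ a *Sobolev kernel*. The standard example is the Matérn kernel
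$$k(x,x')=\int_0^\infty e^{-|x-x'|^2/(4t)}\,t^{s-d/2-1}e^{-t}\,dt. \tag{1}$$
Let $\nu$ be a Borel probability measure on $\mathbb R^d$, and let $(\mu_i)$ and $(e_i)\subset H$ be the eigenvalues and $L_2(\nu)$-orthonormal eigenfunctions of the integral operator $T_k:L_2(\nu)\to L_2(\nu)$. Steinwart and Scovel [26] considered the power spaces $[H]^\beta_\sim$, whose squared norm is $\sum_i\mu_i^{-\beta}\langle f,e_i\rangle^2_{L_2(\nu)}$, and proved
$$[H]_\sim^\beta=\operatorname{ran}T_k^{\beta/2}=\big[L_2(\nu),[H]_\sim\big]_{\beta,2},\qquad 0<\beta<1.$$
Here $[H]_\sim=[H]^1_\sim$ is the image of $H$ in $L_2(\nu)$. All these spaces are thus governed by the quadratic version of the $K$-functional,
$$\mathcal A(f,\lambda):=\min_{u\in H}\Big(\lambda\|u\|_H^2+\|f-u\|_{L_2(\nu)}^2\Big)=\lambda\big\langle (T_k+\lambda)^{-1}f,f\big\rangle_{L_2(\nu)}. \tag{2}$$

The quantity (2) appears in three different areas. In learning theory, it is the approximation error of least squares support vector machines (LS-SVMs) [24, 25], and the conditions $f\in[H]^\beta_\sim$ and $[H]^\beta_\sim\hookrightarrow L_\infty(\nu)$ are the standard hypotheses for learning rates [2, 12]. In analysis, the limit of $\lambda^{-1}\mathcal A(f,\lambda)$ for $\lambda\to0$ is the squared norm of the best extension of $f$ from $\operatorname{supp}\nu$ to $\mathbb R^d$. Describing it is the Sobolev version of Whitney's problem [29]. In numerical analysis, $\nu$ is discrete and (2) is the quadratic form of an inverse regularized Gram matrix, so that a cheap equivalent expression is a preconditioner. In each case, one would like to evaluate (2) up to constants without solving a global problem.

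Several cases are understood. For Ahlfors regular measures, there is the theory of Jonsson and Wallin [17]. For arbitrary sets and Sobolev spaces with integrability exponent $p>d$, trace formulas are due to Israel [16], Shvartsman [23], and, for all integer orders, Fefferman, Israel, and Luli [8]. The latter also obtained $O(n\log n)$ algorithms [9] in the spirit of [10]. The corresponding $K$-functionals for arbitrary measures were determined by Shvartsman [22] and Drake [7]. For $d\ge2$, however, the assumption $p>d$ excludes every Sobolev RKHS. On the numerical side, local Lagrange functions [13] and sparse Cholesky factorizations [20, 21] give very efficient solvers, and hierarchical approximations of the inverse are studied in [1]. The bounds proved in these works depend on the geometry of the points, for example on the ratio between fill distance and separation distance. As far as we know, no preconditioner of nearly linear cost has been shown to work uniformly for all point sets when $d\ge2$.

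Our main results can be summarized as follows. All constants are independent of $\nu$.

- The functional $\mathcal A(f,\lambda)$ is equivalent to a sum of squared differences of local polynomial fits of $f$. The fits, and the seminorms in which they are compared, are obtained in a single sweep from fine to coarse cubes. Each step involves only matrices of a fixed size (Theorem 3.2).
- This describes $[H]^\beta_\sim$ for every measure and every $0<\beta\le1$, and the trace of $H^s$ on every closed set (Corollary 3.3). The same recursion describes the regularized risk for general convex losses (Theorem 3.4).
- The sweep produces compactly supported functions that can replace the eigenfunctions in the Mercer representation of $T_k(T_k+\lambda)^{-1}$. They determine $\sum_i\mu_i^\beta e_i^2(x)$ up to constants, and hence they decide whether $[H]^\beta_\sim\hookrightarrow L_\infty(\nu)$ (Theorem 4.1).
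- Every Gram matrix of a Sobolev kernel, with or without regularization, has a preconditioner with bounded condition number. It is built in $O(n\log n)$ and applied in $O(n)$ operations (Theorem 5.1). For Matérn kernels, this gives a nearly linear time solver (Corollary 5.2).

The proofs avoid the induction on sets of multi-indices used in [7, 8]. We expand $H^s$ into B-splines multiplied by polynomials. Since B-splines overlap, their refinement relations form a graph with cycles, on which the unknowns cannot be eliminated locally. We therefore pass to the tree of all *paths* of this graph and allow each polynomial to depend on its path. On the tree, elimination is exact, and its outcome at a path depends only on the last node, so the tree never has to be built. The key point is that the additional freedom gains only a constant factor. Indeed, averaging over paths turns every solution on the tree into a smooth function, and by Jensen's inequality this increases neither the penalty nor the misfit, whatever the measure is.

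Several ingredients have been used before. The multilevel description of $H^s$ is classical [3, 6], and elimination on trees is the multiscale Kalman filter of [5]. Closest to our construction is the overlapping tree method of Irving, Fieguth, and Willsky [15], who lift an estimation problem to a redundant tree and average the result in order to remove block artifacts. Related ideas appear in tree-reweighted relaxations [27], in the fictitious space lemma [19], and in the use of trees for Lipschitz selection [11]. Our contribution is that the tree problem with spline weights is equivalent to the Sobolev problem, uniformly over all measures, together with the consequences listed above.

Section 2 introduces the recursion on general domains. Section 3 applies it to Sobolev kernels, Sect. 4 treats Mercer representations and bounded powers, and Sect. 5 treats Gram matrices. The proofs are collected in Sect. 6.

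## 2 Pyramids on General Domains

In this section, we introduce the recursion and compare it with regularized risk minimization. No structure on the domain is needed for this step.

Let $X$ be a measurable space and $v:X\to\mathbb R^D$ be measurable. We view $p\in\mathbb R^D$ as the function $p(x):=p^\top v(x)$. In our applications, $v$ is a vector of monomials. For a positive semidefinite matrix $M$, we write $\|p\|_M^2:=p^\top Mp$.

**Definition 2.1** (Pyramid) Let $\mathcal Q$ be an at most countable directed graph whose directed paths have bounded length and whose nodes have finitely many parents and children. Nodes without parents are called roots, and nodes without children are called leaves. Assume that we are given

- a weight $w_{QR}>0$ for each edge from a parent $Q$ to a child $R$;
- a seminorm $|p|_Q:=\|p\|_{M_Q}$ on $\mathbb R^D$ for each node $Q$;
- measurable functions $\chi_Q:X\to[0,1]$, only finitely many of which are nonzero at each point, such that $v$ is bounded on each set $\{\chi_Q>0\}$.

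We put $w_{QR}:=0$ for all other pairs. These data form a *pyramid* if
$$\sum_Qw_{QR}=1\ \ (R\text{ not a root}),\qquad \chi_Q=\sum_Rw_{QR}\chi_R\ \ (Q\text{ not a leaf}),\qquad\sum_{Q\text{ root}}\chi_Q=1. \tag{3}$$

**Definition 2.2** (Adapted pyramid) Let $H$ be an RKHS of measurable functions on $X$, and let $a,b>0$ and $\delta\ge0$. A pyramid is *$(a,b,\delta)$-adapted* to $H$ if the following two conditions hold.

(S) If $\sum_Q|p_Q|_Q^2<\infty$, then $u:=\sum_Q\chi_Qp_Q$ belongs to $H$ and $a\|u\|_H^2\le\sum_Q|p_Q|_Q^2$.

(A) For every $u\in H$, there are $\theta_Q\in\mathbb R^D$ with
$$\sum_{Q\text{ root}}|\theta_Q|_Q^2+\sum_{Q,R}w_{QR}\,|\theta_R-\theta_Q|_R^2\le b\|u\|_H^2$$
and $|\theta_Q(x)-u(x)|\le\delta\|u\|_H$ whenever $Q$ is a leaf and $\chi_Q(x)>0$.

Note that no measure occurs in these definitions. Now let $Y$ be a measurable space, $\mathrm P$ be a finite measure on $X\times Y$, and $L:Y\times\mathbb R\to[0,\infty)$ be a measurable loss. We assume that $L$ is convex in its second argument and that $\int L(y,t)\,d\mathrm P(x,y)<\infty$ for all $t$. For $\lambda>0$, the minimal regularized risk is
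$$\mathcal R(\lambda):=\inf_{u\in H}\Big(\lambda\|u\|_H^2+\int L\big(y,u(x)\big)\,d\mathrm P(x,y)\Big).$$
Starting at the leaves, we define functions $G_Q$ and $F_Q$ on $\mathbb R^D$ by
$$G_Q(p):=\begin{cases}\int\chi_Q(x)L(y,p(x))\,d\mathrm P(x,y)&\text{if }Q\text{ is a leaf},\\ \sum_Rw_{QR}F_R(p)&\text{otherwise},\end{cases}\qquad F_Q(p):=\inf_{q\in\mathbb R^D}\big(\lambda|q-p|_Q^2+G_Q(q)\big). \tag{4}$$
Finally, we put $\Lambda(\lambda):=\sum_{Q\text{ root}}F_Q(0)$. The following theorem is the basis of this work.

**Theorem 2.3** (Comparison) *If the pyramid is $(a,b,\delta)$-adapted to $H$, then for all $\mathrm P$ and $L$ as above and all $\lambda>0$, we have*
$$\mathcal R(a\lambda)\le\Lambda(\lambda)\le\inf_{u\in H}\Big(b\lambda\|u\|_H^2+\int\max_{|t-u(x)|\le\delta\|u\|_H}L(y,t)\,d\mathrm P(x,y)\Big).$$
*In particular, if $\delta=0$, then $\mathcal R(a\lambda)\le\Lambda(\lambda)\le\mathcal R(b\lambda)$.*

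We are mainly interested in the case where $L(y,t)=(y-t)^2$ and $\mathrm P$ is the image of a finite measure $\nu$ under $x\mapsto(x,f(x))$ for some $f\in L_2(\nu)$. Then $\mathcal R(\lambda)=\mathcal A(f,\lambda)$, and we write $\Lambda(f,\lambda)$ for $\Lambda(\lambda)$. In this case, the recursion is explicit. Assume that all $M_Q$ are invertible. We define $D\times D$ matrices $A_Q$ and functions $\varphi_Q:X\to\mathbb R^D$ by
$$\begin{aligned}A_Q&:=\int\chi_Q\,vv^\top d\nu,&\varphi_Q&:=\chi_Qv&&\text{if }Q\text{ is a leaf},\\A_Q&:=\sum_Rw_{QR}U_RA_R,\quad&\varphi_Q&:=\sum_Rw_{QR}U_R\varphi_R\quad&&\text{otherwise},\end{aligned} \tag{5}$$
where $U_Q:=\lambda M_Q(\lambda M_Q+A_Q)^{-1}$. We further put
$$W_Q:=U_QA_Q,\qquad\psi_Q:=(\lambda M_Q+A_Q)^{-1/2}\varphi_Q.$$
None of these objects depends on $f$, and $\psi_Q$ vanishes wherever $\chi_Q$ does. The matrix $W_Q$ is the parallel sum of $\lambda M_Q$ and $A_Q$. In particular, it is symmetric, positive semidefinite, and dominated by both.

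The *local fits* $f_Q\in\mathbb R^D$ of $f$ are defined as follows. For a leaf $Q$, let $f_Q$ be any minimizer of $p\mapsto\int\chi_Q(f-p)^2d\nu$. For every other node, let $f_Q$ be any minimizer of $p\mapsto\sum_Rw_{QR}\|p-f_R\|_{W_R}^2$.

**Lemma 2.4** (Least squares formulas) *In the situation just described, we have*
$$\Lambda(f,\lambda)=\sum_{Q\text{ root}}\|f_Q\|_{W_Q}^2+\sum_{Q,R}w_{QR}\|f_Q-f_R\|_{W_R}^2+\sum_{Q\text{ leaf}}\int\chi_Q(f-f_Q)^2\,d\nu \tag{6}$$
*and*
$$\Lambda(f,\lambda)=\|f\|^2_{L_2(\nu)}-\sum_Q\Big|\int\psi_Qf\,d\nu\Big|^2. \tag{7}$$
*Moreover, if* (S) *holds, then $Sf:=\sum_Q\psi_Q^\top\int\psi_Qf\,d\nu$ belongs to $H$ and satisfies*
$$a\lambda\|Sf\|_H^2+\|f-Sf\|^2_{L_2(\nu)}\le\Lambda(f,\lambda). \tag{8}$$

## 3 Power Spaces of Sobolev Kernels

In this section, we construct a pyramid that is adapted to $H^s$ and use it to describe the power spaces.

From now on, $k$ is a Sobolev kernel of order $s>d/2$ with RKHS $H$. The letters $a,b,c,C$ denote positive constants that depend only on $d$, $s$, and the constants in the norm equivalence between $H$ and $H^s(\mathbb R^d)$. The symbol $\asymp$ has the corresponding meaning.

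Let $m:=\lfloor s\rfloor+1$ and $r:=m+2$, and let $v$ be the vector of monomials of degree less than $m$. Let $\chi\in C^m(\mathbb R^d)$ be the tensor product cardinal B-spline of order $r$, which is positive exactly on $(0,r)^d$. For $x\in\mathbb R^d$ and $j\ge0$, we put
$$|p|_{x,j}^2:=2^{j(2s-d)}\sum_{|\alpha|<m}4^{-j|\alpha|}\,|\partial^\alpha p(x)|^2.$$
The *spline pyramid of depth $J$* has the nodes $Q=(j,z)$, where $0\le j\le J$ is the level and $z\in\mathbb Z^d$. For such a $Q$ and $R=(j+1,z')$, we define
$$\chi_Q(x):=\chi(2^jx-z),\qquad|p|_Q:=|p|_{2^{-j}z,\,j},\qquad w_{QR}:=\prod_{l=1}^d2^{1-r}\binom r{z_l'-2z_l}.$$
Here a binomial coefficient is zero if its lower entry lies outside $\{0,\dots,r\}$. The first identity in (3) holds because the even and the odd binomial coefficients both sum to $2^{r-1}$. The other two are the refinement equation and the partition of unity property of B-splines. We write $\Lambda_J$ for the resulting functional and put $\lambda_J:=2^{-J(2s-d)}$.

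**Lemma 3.1** *There are constants $a,b,C$ such that, for every $J\ge0$, the spline pyramid of depth $J$ is $(a,b,C\lambda_J^{1/2})$-adapted to $H$.*

Together with Theorem 2.3, this leads to our first main result.

**Theorem 3.2** ($K$-functional for arbitrary measures) *For every Borel probability measure $\nu$ on $\mathbb R^d$, every $f\in L_2(\nu)$, and all $J\ge0$ and $\lambda\ge\lambda_J$, we have*
$$\mathcal A(f,\lambda)\asymp\Lambda_J(f,\lambda)\asymp\lambda\|Sf\|_H^2+\|f-Sf\|_{L_2(\nu)}^2,$$
*where $\Lambda_J(f,\lambda)$ and $S$ are given by Lemma 2.4 for the spline pyramid of depth $J$.*

Formula (6) resembles the familiar descriptions of Besov spaces by differences of local polynomial approximations. The new feature is the family of matrices $W_Q$. If $\nu$ is concentrated near an algebraic variety, then some polynomials cannot be detected from the data. The recursion (5) records which ones can be detected near each cube, and how strongly. Note also that $S$ is an explicit linear operator that solves the LS-SVM problem up to a constant factor.

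**Corollary 3.3** (Power spaces and traces) *Let $\nu$ be a Borel probability measure on $\mathbb R^d$. For $f\in L_2(\nu)$, put $\omega_J(f):=\Lambda_J(f,\lambda_J)$. Then the following statements hold, where in each case one side is finite if and only if the other one is.*

(i) *For $0<\beta<1$, and with constants that also depend on $\beta$, we have*
$$\|f\|^2_{[H]_\sim^\beta}\asymp\sum_{J\ge0}\lambda_J^{-\beta}\,\omega_J(f).$$

(ii) *We have $\|f\|^2_{[H]_\sim}\asymp\sup_{J\ge0}\lambda_J^{-1}\omega_J(f)$.*

(iii) *If $E:=\operatorname{supp}\nu$ and $f:E\to\mathbb R$ is bounded and continuous, then*
$$\inf\big\{\|u\|^2_{H^s(\mathbb R^d)}:u|_E=f\big\}\asymp\sup_{J\ge0}\lambda_J^{-1}\omega_J(f).$$

Every nonempty closed set is the support of a probability measure, and every trace of a function in $H^s$ is bounded and continuous. Part (iii) therefore characterizes the trace of $H^s$ on arbitrary closed sets. Unlike Whitney's one-dimensional criterion, it is recursive rather than a formula in a bounded number of point values.

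For other losses, such as the hinge loss or the pinball loss, no spectral formula like (2) is available. Nevertheless, the recursion still applies.

**Theorem 3.4** (Convex losses) *Let $X=\mathbb R^d$, and let $\mathrm P$ and $L$ be as in Sect. 2. Then for every $\lambda>0$, the sequence $(\Lambda_J(\lambda))_{J\ge0}$ is nonincreasing, and*
$$\mathcal R(a\lambda)\le\lim_{J\to\infty}\Lambda_J(\lambda)\le\mathcal R(b\lambda).$$

## 4 Localized Mercer Representations and Bounded Powers

By [26, Theorem 5.3], the embedding $[H]^\beta_\sim\hookrightarrow L_\infty(\nu)$ holds exactly when $\sum_i\mu_i^\beta e_i^2$ is essentially bounded. The eigenfunctions are global objects, however, and they are rarely known. In this section, we replace them by the compactly supported functions $\psi_Q$.

For the spline pyramid of depth $J$ and the parameter $\lambda>0$, we define the kernel
$$\kappa_{J,\lambda}(x,x'):=\sum_Q\psi_Q(x)^\top\psi_Q(x').$$
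Let $S_{J,\lambda}$ be its integral operator on $L_2(\nu)$, and put $\sigma_\lambda(x):=\sup_J\kappa_{J,\lambda}(x,x)$.

**Theorem 4.1** (Localized Mercer representation) *Let $\nu$ be a Borel probability measure on $\mathbb R^d$ and $\lambda>0$.*

(i) *As $J\to\infty$, the operators $S_{J,\lambda}$ increase strongly to an operator $S_\lambda$ with*
$$T_k(T_k+b\lambda)^{-1}\le S_\lambda\le T_k(T_k+a\lambda)^{-1}.$$

(ii) *For $\nu$-almost all $x$, we have*
$$\sum_i\frac{\mu_i}{\mu_i+b\lambda}\,e_i^2(x)\le\sigma_\lambda(x)\le\sum_i\frac{\mu_i}{\mu_i+a\lambda}\,e_i^2(x).$$

(iii) *For $0<\beta<1$, $\nu$-almost all $x$, and with constants that also depend on $\beta$, we have*
$$\sum_i\mu_i^\beta e_i^2(x)\asymp\sum_{l\ge0}2^{-l\beta}\sigma_{2^{-l}}(x).$$
*Consequently, $[H]_\sim^\beta\hookrightarrow L_\infty(\nu)$ if and only if the right-hand side is essentially bounded, and $\sum_i\mu_i^\beta<\infty$ if and only if it is $\nu$-integrable.*

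Integrating (ii) shows that $\int\sigma_\lambda\,d\nu$ is equivalent to the effective dimension $\sum_i\mu_i/(\mu_i+\lambda)$. The learning rates of [12] rest on a source condition, an embedding property, and a bound on this effective dimension. For Sobolev kernels and arbitrary marginal distributions, all three are therefore determined by the recursion (5).

## 5 An Application to Gram Matrices and SVMs

In this section, we consider distinct points $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, and their Gram matrix $K:=(k(x_i,x_l))_{i,l=1}^n$. Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with $\gamma_i\ge0$. The system $(K+\Gamma)\mathbf c=\mathbf y$ describes kernel interpolation if $\Gamma=0$, the LS-SVM if $\Gamma=n\lambda I$, and Gaussian process regression with independent noise in general.

We count operations on exact real numbers. Arithmetic operations, comparisons, integer parts, logarithms, and exponentials have unit cost; compare [9, 10].

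The spline pyramid needs a depth that is logarithmic in the separation distance of the points. We remove this dependence by contracting all ranges of levels on which a cluster of points looks like a single point. This leaves a pyramid with $O(n)$ nodes and gives our second main result.

**Theorem 5.1** (Uniform preconditioner) *For all points and all $\Gamma$ as above, there is a symmetric matrix $B$ with*
$$a\,(K+a\Gamma)^{-1}\le B\le b\,(K+b\Gamma)^{-1},$$
*where $0<a\le1\le b$ are independent of $n$, of the points, and of $\Gamma$. In particular, the spectrum of $B(K+\Gamma)$ is contained in $[a,b]$. A representation of $B$ of size $O(n)$ can be computed in $O(n\log n)$ operations, and afterwards each product $B\mathbf y$ costs $O(n)$ operations.*

For $\Gamma=0$, the number $\mathbf y^\top K^{-1}\mathbf y$ is the smallest squared norm of an interpolant of the data. Theorem 5.1 computes it up to a constant factor in $O(n\log n)$ operations, which is the analogue for $p=2$ of the norm computation in [9]. In the Hilbert space setting we can go further, because a constant factor can be improved to any accuracy by iteration.

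**Corollary 5.2** (Nearly linear time solver) *Let $0<\varepsilon<1/2$ and $\mathbf c:=(K+\Gamma)^{-1}\mathbf y$. A vector $\tilde{\mathbf c}$ with*
$$\|\tilde{\mathbf c}-\mathbf c\|_{K+\Gamma}\le\varepsilon\|\mathbf c\|_{K+\Gamma}$$
*can be computed with $O(\log(1/\varepsilon))$ multiplications by $K$ and $O(n\log(n/\varepsilon))$ further operations. If $k$ is the Matérn kernel* (1)*, then*
$$O\Big(n\log^{C}\frac n{\varepsilon\rho}\Big)$$
*operations suffice in total, where $\rho:=\min\{1,\ \min_i\gamma_i+\min_{i\ne l}|x_i-x_l|^{2s-d}\}$.*

In learning theory, $\lambda$ is bounded below by a negative power of $n$. The cost of training the LS-SVM is then $O(n\log^C(n/\varepsilon))$ for every configuration of points. Since a change of the length scale of (1) only rescales the points, the constants do not depend on the length scale either. We have not tried to optimize their dependence on $d$ and $s$, and we make no claim about stability in floating point arithmetic.

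## 6 Proofs

The following four subsections contain the proofs for Sects. 2 to 5, respectively.

### 6.1 Proofs Related to Pyramids

A *path* is a sequence $\pi=(Q_0,\dots,Q_l)$ in which $Q_0$ is a root and each further node is a child of its predecessor. We write $\pi\to Q_l$, and we call $\pi$ *complete* if $Q_l$ is a leaf. We put
$$w_\pi:=w_{Q_0Q_1}\cdots w_{Q_{l-1}Q_l},\qquad\chi_\pi:=\chi_{Q_l},\qquad|\cdot|_\pi:=|\cdot|_{Q_l},\qquad\pi^-:=(Q_0,\dots,Q_{l-1}).$$
The first identity in (3) and induction from the roots give
$$\sum_{\pi\to Q}w_\pi=1,\qquad Q\in\mathcal Q. \tag{9}$$
The second identity and induction from the leaves give
$$\sum_{\pi'\text{ complete},\ \pi'\text{ extends }\pi}w_{\pi'}\chi_{\pi'}=w_\pi\chi_\pi. \tag{10}$$
By (10) and the third identity in (3), the numbers $w_\pi\chi_\pi(x)$ form a probability distribution on the complete paths for each $x\in X$.

*Proof of Theorem 2.3* Consider families $q=(q_\pi)\subset\mathbb R^D$ indexed by the paths, with the convention $q_{\pi^-}:=0$ if $\pi$ consists of a root only. We define
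$$\mathcal E(q):=\lambda\sum_\pi w_\pi|q_\pi-q_{\pi^-}|_\pi^2+\sum_{\pi\text{ complete}}w_\pi\int\chi_\pi(x)L\big(y,q_\pi(x)\big)\,d\mathrm P(x,y).$$
The paths form a disjoint union of finite trees, one for each root. Fix $\pi\to Q$ and the value $p$ of $q_{\pi^-}$, and minimize the terms of $\mathcal E$ that belong to $\pi$ and its extensions. By (4) and induction from the leaves, the infimum equals $w_\pi F_Q(p)$. Summing over the roots yields
$$\Lambda(\lambda)=\inf_q\mathcal E(q). \tag{11}$$

To prove the lower bound, we fix a $q$ with $\mathcal E(q)<\infty$ and put
$$p_Q:=\sum_{\pi\to Q}w_\pi(q_\pi-q_{\pi^-}),\qquad u:=\sum_Q\chi_Qp_Q.$$
By (S), (9), and Jensen's inequality, we have $u\in H$ and
$$a\|u\|_H^2\le\sum_Q|p_Q|_Q^2\le\sum_\pi w_\pi|q_\pi-q_{\pi^-}|^2_\pi.$$
Next, we insert (10) into $u=\sum_\pi w_\pi\chi_\pi(q_\pi-q_{\pi^-})$. At each point this sum is finite, and the differences telescope along every complete path. Hence we have
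$$u(x)=\sum_{\pi\text{ complete}}w_\pi\chi_\pi(x)\,q_\pi(x),\qquad x\in X. \tag{12}$$
This is a convex combination, and therefore
$$L\big(y,u(x)\big)\le\sum_{\pi\text{ complete}}w_\pi\chi_\pi(x)L\big(y,q_\pi(x)\big)$$
for all $x$ and $y$. Integrating and adding the two estimates, we obtain
$$a\lambda\|u\|_H^2+\int L\big(y,u(x)\big)\,d\mathrm P(x,y)\le\mathcal E(q). \tag{13}$$
By (11), this shows $\mathcal R(a\lambda)\le\Lambda(\lambda)$.

To prove the upper bound, we fix $u\in H$, take $(\theta_Q)$ from (A), and put $q_\pi:=\theta_Q$ for $\pi\to Q$. By (9), the paths whose last edge is $(Q,R)$ have total weight $w_{QR}$. The first term of $\mathcal E(q)$ is thus at most $b\lambda\|u\|_H^2$. The integrand of the second term is a convex combination of values $L(y,t)$ with $|t-u(x)|\le\delta\|u\|_H$. Another application of (11) finishes the proof. □

*Proof of Lemma 2.4* We write $h_Q:=\int\varphi_Qf\,d\nu$ and $t_Q:=(\lambda M_Q+A_Q)^{-1}h_Q$, and we claim that
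$$G_Q(q)=q^\top A_Qq-2h_Q^\top q+G_Q(0).$$
This is clear for leaves. If it holds for $Q$, then the infimum in (4) is attained at $q=U_Q^\top p+t_Q$, and
$$F_Q(p)=p^\top W_Qp-2(U_Qh_Q)^\top p+G_Q(0)-h_Q^\top t_Q. \tag{14}$$
In view of (5), the claim follows by induction from the leaves.

In particular, $F_Q(0)=G_Q(0)-|\int\psi_Qf\,d\nu|^2$. We insert this repeatedly into $\Lambda=\sum_{Q\text{ root}}F_Q(0)$. By (9), each node occurs with total weight one. Since (9) and (10) give $\sum_{Q\text{ leaf}}\chi_Q=1$, the terms $G_Q(0)$ of the leaves sum to $\|f\|_{L_2(\nu)}^2$. This proves (7).

Let $g_Q:=\min G_Q$, which exists since $G_Q$ is a nonnegative quadratic function. If $f_Q$ minimizes $G_Q$, then $G_Q(q)=g_Q+\|q-f_Q\|_{A_Q}^2$, and hence $F_Q(p)=g_Q+\|p-f_Q\|^2_{W_Q}$. By induction, the local fits do minimize the functions $G_Q$, and every $Q$ that is not a leaf satisfies
$$g_Q=\sum_Rw_{QR}\big(g_R+\|f_Q-f_R\|_{W_R}^2\big).$$
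Using (9) as before, we obtain (6).

Finally, $\mathcal E$ is minimized by the family defined by $q_\pi=U_R^\top q_{\pi^-}+t_R$ for $\pi\to R$. The averages $\bar q_R:=\sum_{\pi\to R}w_\pi q_\pi$ satisfy $\bar q_R=U_R^\top\sum_Qw_{QR}\bar q_Q+t_R$. Multiplying by $\varphi_R^\top$, summing over $R$, and using (5), we find
$$\sum_R\varphi_R^\top\bar q_R=\sum_{Q\text{ not a leaf}}\varphi_Q^\top\bar q_Q+\sum_R\varphi_R^\top t_R.$$
The last sum equals $Sf$. Hence $Sf=\sum_{R\text{ leaf}}\varphi_R^\top\bar q_R$, which is the function (12). Now (8) follows from (13). □

### 6.2 Proofs Related to Power Spaces

We first prove the standard multilevel estimates in the form in which we need them. For this purpose we consider the nodes $(j,z)$ of all levels $j\ge0$. Two nodes are called *adjacent* if their levels differ by at most one and their supports have distance at most $2^{1-j}$, where $j$ is the larger level. Each node is adjacent to at most $C$ nodes, which include its parents and children.

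**Lemma 6.1** (i) *We have $\|\sum_Q\chi_Qp_Q\|_H^2\le C\sum_Q|p_Q|_Q^2$ whenever only finitely many levels occur.*

(ii) *For every $u\in H$, there are polynomials $\theta_Q$ of degree less than $m$ and numbers $\epsilon_Q\ge0$ with*
$$\sum_{Q\text{ of level }0}|\theta_Q|_Q^2+\sum_Q\epsilon_Q^2\le C\|u\|_H^2 \tag{15}$$
*and*
$$|\theta_Q-\theta_R|_R^2\le C(\epsilon_Q^2+\epsilon_R^2)\qquad\text{for adjacent }Q,R. \tag{16}$$
*Moreover, let $x\in\mathbb R^d$ and $i\ge0$, and for each $j\ge i$ let $Q_j$ be a node of level $j$ with $\chi_{Q_j}(x)>0$. Then*
$$2^{i(2s-d)}\,|u(x)-\theta_{Q_i}(x)|^2\le C\sum_{j\ge i}\epsilon_{Q_j}^2. \tag{17}$$

*Proof* We use the following consequence of scaling and of the equivalence of norms in finite dimensions. If $Z$ is a cube of side length $\asymp2^{-j}$ at distance at most $C2^{-j}$ from $x$, then $|p|_{x,j}\asymp2^{js}\|p\|_{L_2(Z)}$, where $L_2(Z)$ refers to Lebesgue measure.

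(i) Let $u_j$ be the part of the sum that belongs to level $j$, and let $E_j$ be the corresponding part of $\sum_Q|p_Q|_Q^2$. The supports on one level have bounded overlap. The Leibniz rule thus gives
$$\|u_j\|_{L_2}^2+4^{-jm}\|\nabla^mu_j\|^2_{L_2}\le C4^{-js}E_j.$$
With $\varrho_j(\xi):=4^{js}(1+2^{-j}|\xi|)^{2m}$, this means $\int\varrho_j|\hat u_j|^2d\xi\le CE_j$. Since $0<s<m$, we have $\sum_{j\ge0}\varrho_j(\xi)^{-1}\le C(1+|\xi|)^{-2s}$. The Cauchy–Schwarz inequality now yields
$$(1+|\xi|)^{2s}\Big|\sum_j\hat u_j(\xi)\Big|^2\le C\sum_j\varrho_j(\xi)|\hat u_j(\xi)|^2,$$
and the assertion follows by integration.

(ii) For $Q$ of level $j$, let $Q^*$ be the cube of side length $10r2^{-j}$ that is concentric with $\operatorname{supp}\chi_Q$. Let $\theta_Q$ be the best approximation of $u$ in $L_2(Q^*)$ by polynomials of degree less than $m$, and put $\epsilon_Q:=2^{js}\|u-\theta_Q\|_{L_2(Q^*)}$.

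Let $u^{(j)}$ be the function whose Fourier transform is $\hat u\mathbf 1_{\{|\xi|\le2^j\}}$. The Bramble–Hilbert lemma [4, Chap. 4] states that the error of best approximation of a function $g$ on $Q^*$ is at most $C2^{-jm}\|\nabla^mg\|_{L_2(Q^*)}$. Applying it to $u^{(j)}$ and using bounded overlap, we obtain
$$\sum_{Q\text{ of level }j}\epsilon_Q^2\le C4^{js}\Big(\|u-u^{(j)}\|^2_{L_2}+4^{-jm}\|\nabla^mu^{(j)}\|_{L_2}^2\Big)\le C4^{js}\int\min\{1,2^{-j}|\xi|\}^{2m}|\hat u|^2\,d\xi.$$
Since $0<s<m$, the sum of these terms over $j\ge0$ is at most $C\|u\|_H^2$. On level $0$ we further have $|\theta_Q|_Q\le C\|u\|_{L_2(Q^*)}$. This proves (15).

If $Q$ and $R$ are adjacent, then $Q^*\cap R^*$ contains the support of a node of maximal level among the two. The triangle inequality on this support gives (16).

To show (17), note that $\theta_{Q_j}-u(x)$ is the orthogonal projection of $u-u(x)$ in $L_2(Q_j^*)$. Hence $|\theta_{Q_j}(x)-u(x)|\le C\sup_{Q_j^*}|u-u(x)|$, which tends to zero since $u$ is continuous. By (16) and telescoping, we conclude that
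$$|u(x)-\theta_{Q_i}(x)|\le C\sum_{j\ge i}2^{-j(s-d/2)}\epsilon_{Q_j}.$$
Since $s>d/2$, the Cauchy–Schwarz inequality gives (17). □

*Proof of Lemma 3.1* Condition (S) is Lemma 6.1(i). The first part of (A) follows from (15) and (16), and the second part follows from (15) and (17) with $i=J$. □

*Proof of Theorem 3.2* By Lemma 3.1 and (8), we have
$$\mathcal A(f,\lambda)\le\lambda\|Sf\|_H^2+\|f-Sf\|_{L_2(\nu)}^2\le C\Lambda_J(f,\lambda).$$
Since $\nu$ is a probability measure, the upper bound of Theorem 2.3 gives
$$\Lambda_J(f,\lambda)\le(b\lambda+C\lambda_J)\|u\|_H^2+2\|f-u\|_{L_2(\nu)}^2,\qquad u\in H.$$
For $\lambda\ge\lambda_J$, this implies $\Lambda_J(f,\lambda)\le C\mathcal A(f,\lambda)$. □

*Proof of Corollary 3.3* The space $H$ contains $C_c^\infty(\mathbb R^d)$ and is thus dense in $L_2(\nu)$. By [26, Theorem 3.1], the eigenfunctions form an orthonormal basis of $L_2(\nu)$. Theorem 3.2 and (2) therefore give
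$$\omega_J(f)\asymp\sum_i\frac{\lambda_J}{\lambda_J+\mu_i}\,\langle f,e_i\rangle_{L_2(\nu)}^2.$$
All eigenvalues satisfy $0<\mu_i\le\sup_xk(x,x)\le C$. For such $\mu$, summing two geometric series shows
$$\sum_{J\ge0}\frac{\lambda_J^{1-\beta}}{\lambda_J+\mu}\asymp\mu^{-\beta},$$
which proves (i). Moreover, $(\lambda_J+\mu)^{-1}$ increases to $\mu^{-1}$, and hence (ii) follows by monotone convergence. Finally, $\|f\|_{[H]_\sim}$ is the smallest norm of a $u\in H$ that equals $f$ almost everywhere. For continuous $f$, the latter is equivalent to $u|_E=f$, and thus (ii) implies (iii). □

*Proof of Theorem 3.4* Taking $q=p$ in (4) shows $F_R\le G_R$. Together with the second identity in (3), this shows that adding a level does not increase $G_Q$ at the former leaves. Hence $\Lambda_{J+1}(\lambda)\le\Lambda_J(\lambda)$. The lower bound follows from Theorem 2.3 and Lemma 3.1.

For the upper bound, we fix $u\in H$ and let $\delta=C\lambda_J^{1/2}\to0$ in Theorem 2.3. Since $u$ is bounded and $L$ is convex, the integrands are dominated by $L(y,t_0)+L(y,-t_0)$ for some $t_0$. They converge to $L(y,u(x))$, because finite convex functions are continuous. Dominated convergence now yields the assertion. □

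### 6.3 Proofs Related to Mercer Representations

*Proof of Theorem 4.1* (i) By (7), we have $\Lambda_J(f,\lambda)=\langle(I-S_{J,\lambda})f,f\rangle_{L_2(\nu)}$. Theorem 3.4 thus shows that the operators $S_{J,\lambda}$ increase and are bounded by $I$. Hence they converge strongly, and by (2) their limit satisfies
$$a\lambda(T_k+a\lambda)^{-1}\le I-S_\lambda\le b\lambda(T_k+b\lambda)^{-1}.$$
This is equivalent to the assertion.

(ii) Let $V$ be a positive operator with $\langle Vf,f\rangle=\sum_l\langle f,g_l\rangle^2$ for a countable family $(g_l)$. Then for every Borel set $Z$, we have $\operatorname{tr}(\mathbf 1_ZV\mathbf 1_Z)=\int_Z\sum_lg_l^2\,d\nu$. This trace is monotone in $V$, and it is continuous along increasing strong limits.

Applying these facts to $S_{J,\lambda}$, we see that $\kappa_{J,\lambda}(x,x)$ increases in $J$ for almost all $x$, and that $\operatorname{tr}(\mathbf 1_ZS_\lambda\mathbf 1_Z)=\int_Z\sigma_\lambda\,d\nu$. Applying them to the outer operators in (i), we obtain the asserted inequalities after integration over $Z$. All integrals are finite and $Z$ is arbitrary, so the inequalities hold almost everywhere.

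(iii) For $0<\mu\le C$ and a fixed $t>0$, we have $\sum_{l\ge0}2^{-l\beta}\mu/(\mu+t2^{-l})\asymp\mu^\beta$. Using this for $t=a$ and $t=b$ in (ii) gives the equivalence. The criterion for the embedding then follows from [26, Theorem 5.3], applied to the completion of $\nu$, and the last claim follows by integration. □

### 6.4 Proofs Related to Gram Matrices

*Proof of Theorem 5.1* Let $X:=\{x_1,\dots,x_n\}$. We construct a pyramid on $X$ with $O(n)$ nodes that is $(a,b,0)$-adapted to the RKHS $H_X$ of $k|_{X\times X}$. Recall that the norm of a function in $H_X$ is the smallest $H$-norm of its extensions.

*Step 1: Clusters.* In $O(n\log n)$ operations, one can compute a graph on $X$ with $O(n)$ edges in which any two points are joined by a path of length at most twice their distance; see [18]. Let $\mathcal T$ be a minimum spanning tree of this graph, and put $c_0:=2r\sqrt d$.

For $j\ge0$, a *$j$-cluster* is a connected component of the graph formed by $X$ and the edges of $\mathcal T$ of length at most $c_02^{-j}$. These partitions of $X$ become finer as $j$ increases. Hence at most $2n-1$ different sets occur as clusters.

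We call a node $(j,z)$ *active* if its function does not vanish on $X$. Two points at which this function is positive have distance at most $r\sqrt d\,2^{-j}$. They are therefore joined in the graph by edges of length at most $c_02^{-j}$, and by the minimality of $\mathcal T$ the same is true in $\mathcal T$. Thus every active node of level $j$ belongs to exactly one $j$-cluster. All parents of an active node are active. Consequently, (3) remains true on $X$ if we discard the inactive nodes, which we do from now on.

For a cluster $Z$, let $i=i(Z)$ be the first level on which it is a cluster, and let $\tau(Z)$ be the total length of its edges in $\mathcal T$. Note that $\operatorname{diam}Z\le\tau(Z)$. Let $i'=i'(Z)$ be the first level $j\ge i$ with $2^j\tau(Z)\ge1$, where $i'=\infty$ for singletons. If $i<i'<\infty$, then $2^{i'}\tau(Z)<2\le c_0$, so $Z$ is still a cluster on level $i'$.

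By walking around its tree, we can cover $Z$ by $C(1+2^j\tau(Z))$ balls of radius $2^{-j}$. Hence
$$\text{a }j\text{-cluster }Z\text{ has at most }C\big(1+2^j\tau(Z)\big)\text{ nodes of level }j. \tag{18}$$

*Step 2: Contraction.* For every cluster $Z$ with $i'>i$, we fix a point $x\in Z$ and call the nodes of $Z$ on level $i$ its *heads*. We delete the nodes of $Z$ on the levels strictly between $i$ and $i'$, and we modify the heads as follows.

If $Z=\{x\}$, its heads become leaves and receive the seminorm
$$[p]_Z^2:=2^{i(2s-d)}p(x)^2.$$
If $i'<\infty$, its heads receive the norm
$$[p]_Z^2:=\min\Big\{\sum_{j=i}^{i'}|p_j|_{x,j}^2:\sum_{j=i}^{i'}p_j=p\Big\}=\sum_{|\alpha|<m}\frac{|\partial^\alpha p(x)|^2}{\sum_{j=i}^{i'}2^{j(2|\alpha|+d-2s)}}.$$
In this case we also join each head $Q$ to its descendants $R$ on level $i'$. The weight $w_{QR}$ of such an edge is the sum, over all original chains from $Q$ to $R$, of the products of the weights along the chain. We use the same notation for descendants on intermediate levels.

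All ancestors on level $i$ of a node of $Z$ are heads of $Z$, and all active descendants of a head up to level $i'$ belong to $Z$. Iterating (3) thus shows that we have obtained a pyramid on $X$. Its leaves are exactly the heads of the singletons. A parent of a head lies on the last level of a strictly larger cluster. It is therefore neither deleted nor itself a head.

By (18), every cluster has at most $C$ heads, and every node has at most $C$ parents and children. Each remaining node other than a head belongs to a $j$-cluster with $2^j\tau(Z)\ge1$. By (18), the number of these nodes is at most
$$C\sum_{j\ge0}2^j\sum_{e\in\mathcal T,\ |e|\le c_02^{-j}}|e|=C\sum_{e\in\mathcal T}|e|\sum_{j\ge0,\ 2^j\le c_0/|e|}2^j\le Cn.$$
Hence the contracted pyramid has $O(n)$ nodes and edges.

*Step 3: Condition* (S). Let $(p_Q)$ be a family indexed by the contracted pyramid. We rewrite $\sum_Q\chi_Qp_Q$ on $X$ in terms of the original nodes.

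At a head $Q$ of a singleton $Z=\{x\}$, we replace $p_Q$ by the constant $p_Q(x)$, whose original norm equals $[p_Q]_Z$. At any other head, we choose an optimal splitting $p_Q=\sum_{j=i}^{i'}p_{Q,j}$ and use
$$\chi_Q\,p_{Q,j}=\sum_{R\text{ of level }j}w_{QR}\,\chi_R\,p_{Q,j}\qquad\text{on }X,$$
where $w_{QQ}:=1$. The sum runs over at most $C$ nodes of $Z$. Since $\operatorname{diam}Z<2^{1-j}$, these nodes satisfy $|p_{Q,j}|_R\le C|p_{Q,j}|_{x,j}$.

Every original node belongs to only one cluster, so it receives at most $C$ contributions. Lemma 6.1(i) therefore provides an extension of the function to $\mathbb R^d$ whose norm obeys (S).

*Step 4: Condition* (A). Given a function in $H_X$, let $u\in H$ be its extension of minimal norm, and take $\theta_Q$ and $\epsilon_Q$ from Lemma 6.1(ii). We keep $\theta_Q$ at all nodes other than heads.

Let $Z$ be a contracted cluster with chosen point $x$. For each finite $j$ with $i\le j\le i'$, we pick an original node $Q_j$ of level $j$ with $\chi_{Q_j}(x)>0$. To all heads of $Z$ we assign the polynomial $\theta_Z:=\theta_{Q_{i'}}$ if $i'<\infty$, and the constant $\theta_Z:=u(x)$ otherwise. The second part of (A) then holds with $\delta=0$.

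Edges that do not involve a head are controlled by (16). The same is true for an edge from a head of $Z$ to a child $R$, because $R$ and $Q_{i'}$ are adjacent. Now let $Q$ be a parent of a head of $Z$. Then $Q$ and $Q_i$ are adjacent, since $\operatorname{diam}Z<2^{-i}$. We claim that
$$[\theta_Z-\theta_Q]_Z^2\le C\Big(\epsilon_Q^2+\sum_{j=i}^{i'}\epsilon_{Q_j}^2\Big). \tag{19}$$
For $i'<\infty$, this follows from (16) and the splitting
$$\theta_Z-\theta_Q=(\theta_{Q_i}-\theta_Q)+\sum_{j=i+1}^{i'}(\theta_{Q_j}-\theta_{Q_{j-1}}).$$
For $i'=\infty$, it follows from (16) and (17). If the heads of $Z$ are roots, the same argument gives (19) with $\theta_Q$ replaced by $0$ and $\epsilon_Q^2$ replaced by $|\theta_{Q_0}|_{Q_0}^2$.

Each $Q_j$ is associated with only one cluster, and the degrees in the pyramid are bounded. Thus every $\epsilon_Q^2$ is used at most $C$ times, and (15) gives (A). We may clearly assume that $a\le1\le b$.

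*Step 5: The matrix $B$.* Assume first that all $\gamma_l$ are positive. We apply Theorem 2.3 to the contracted pyramid, the least squares loss, $\lambda=1$, and $\mathrm P=\sum_l\gamma_l^{-1}\delta_{(x_l,y_l)}$. Then $\Lambda(1)$ is a quadratic form $\mathbf y^\top B\mathbf y$ with symmetric $B$. For $t>0$, we further have
$$\mathcal R(t)=\min_{\mathbf u\in\mathbb R^n}\Big(t\,\mathbf u^\top K^{-1}\mathbf u+(\mathbf y-\mathbf u)^\top\Gamma^{-1}(\mathbf y-\mathbf u)\Big)=t\,\mathbf y^\top(K+t\Gamma)^{-1}\mathbf y.$$
Here $K$ is invertible, since $H$ contains $C_c^\infty(\mathbb R^d)$. The asserted matrix inequalities follow, and they imply $a(K+\Gamma)^{-1}\le B\le b(K+\Gamma)^{-1}$.

At a leaf $Q$ of level $i$ that belongs to $\{x_l\}$, a direct calculation gives
$$F_Q(p)=c_Q\big(y_l-p(x_l)\big)^2,\qquad c_Q:=\Big(2^{-i(2s-d)}+\frac{\gamma_l}{\chi_Q(x_l)}\Big)^{-1}.$$
The matrix $\Gamma$ enters the recursion only here, and all other nodes carry norms. Hence $B$ extends continuously to all $\Gamma\ge0$, and the inequalities persist.

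*Step 6: Cost.* Kruskal's algorithm yields $\mathcal T$, the hierarchy of clusters, and the numbers $i(Z)$, $i'(Z)$, and $\tau(Z)$ in $O(n\log n)$ operations. The norms $[\,\cdot\,]_Z$ only require geometric sums.

In one variable, the weight between the nodes $(i,z)$ and $(i',z')$ is the coefficient of $t^{z'-Mz}$ in $M^{1-r}(1+t+\dots+t^{M-1})^r$, where $M:=2^{i'-i}$. For $g:=z'-Mz\ge0$, it equals
$$M^{1-r}\sum_{0\le l\le r,\ lM\le g}(-1)^l\binom rl\binom{g-lM+r-1}{r-1}.$$
It is positive exactly for $0\le g\le r(M-1)$. In $d$ variables, the weight is a product of such numbers. The parents of a node and the corresponding weights can thus be found in $O(1)$ operations. We generate the nodes from the leaves upwards and remove duplicates by sorting, which takes $O(n\log n)$ operations in total.

By (14), the quadratic parts of all $F_Q$ are obtained in one sweep of cost $O(n)$. The same sweep evaluates the linear map $\mathbf y\mapsto(h_Q)$, where $-2h_Q$ is the linear coefficient of $G_Q$ and $Q$ runs over the nodes other than leaves. As in the proof of (7), we have
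$$\mathbf y^\top B\mathbf y=\sum_{Q\text{ leaf}}c_Q\,y_{l(Q)}^2-\sum_{Q\text{ not a leaf}}h_Q^\top(M_Q+A_Q)^{-1}h_Q,$$
where $x_{l(Q)}$ is the point of the leaf $Q$. The transpose of the linear map is evaluated by running the sweep backwards with transposed matrices. Hence $B\mathbf y$ costs $O(n)$ operations. □

*Proof of Corollary 5.2* The matrix $B(K+\Gamma)$ is self-adjoint with respect to $\|\cdot\|_{K+\Gamma}$, and its spectrum lies in $[a,b]$. Hence each step of the iteration
$$\mathbf c_0:=0,\qquad\mathbf c_{l+1}:=\mathbf c_l+(2b)^{-1}B\big(\mathbf y-(K+\Gamma)\mathbf c_l\big)$$
reduces the error in this norm at least by the factor $1-a/(2b)$. This proves the first assertion.

Now let $k$ be given by (1). We first recall why $K+\Gamma\ge c\rho I$; see also [28, Chap. 12]. Let $q$ be the minimum of $1$ and the smallest distance between two points. Interpolating $\mathbf y$ by smooth bumps with disjoint supports of radius $q/2$ gives $\mathbf y^\top K^{-1}\mathbf y\le Cq^{d-2s}|\mathbf y|^2$. Hence $K\ge cq^{2s-d}I$, and the claim follows.

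Next, let $0<\eta<1/n$ and $\ell:=\log(2/\eta)$. We construct a symmetric matrix $\tilde K$ whose entries differ from those of $K$ by at most $C\eta$ and that can be applied in $O(n\ell^C)$ operations. The argument is a simple version of the fast Gauss transform [14].

In (1), the ranges $t<e^{-C\ell}$ and $t>C\ell$ contribute at most $\eta$, and we omit them. We cover the rest by $O(\ell)$ consecutive intervals $[t_0,4t_0]$. For each of them, we sort the points into a grid of cubes of side length $4\sqrt{t_0\ell}$.

If $x$ and $x'$ lie in cubes that do not touch, then $e^{-|x-x'|^2/(4t)}\le\eta$, and we replace this factor by zero. Otherwise, the exponent is at most $16d\ell$ in absolute value. We then replace the exponential by its Taylor polynomial of degree $\lceil C\ell\rceil$, which causes an error of at most $\eta$. Integration over $t$ gives a polynomial in $x-x'$ of degree $O(\ell)$. Its coefficients do not depend on the data, and they can be computed to the required accuracy in $O(\ell^C)$ operations by expanding $e^{-t}$. A polynomial kernel between two cubes can be applied by means of moments, at a cost of $O(\ell^C)$ per point. Since $t^{s-d/2-1}e^{-t}$ is integrable, the resulting matrix $\tilde K$ has the stated properties.

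Finally, we choose $\eta:=c\varepsilon\rho/n$ with a sufficiently small $c$. Then
$$(1-\varepsilon/8)(K+\Gamma)\le\tilde K+\Gamma\le(1+\varepsilon/8)(K+\Gamma).$$
The exact solutions of the two systems thus differ by at most $(\varepsilon/4)\|\mathbf c\|_{K+\Gamma}$ in the norm $\|\cdot\|_{K+\Gamma}$. Moreover, the spectrum of $B(\tilde K+\Gamma)$ lies in $[a/2,2b]$. Running $O(\log(1/\varepsilon))$ steps of the above iteration with $\tilde K$ in place of $K$ proves the second assertion. □
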